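# A Short Proof of a Corrected Central Limit Theorem for Kernel Estimation of Posterior Means from Resamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Hong (2014) estimate a posterior mean by averaging $m$ posterior draws at each of $n$ stationary observations in $R^r$ and smoothing the averages with a kernel of bandwidth $b$. Their central result asserts asymptotic normality at a rate $\sqrt m$ times faster than usual. As printed, it is false. The bias constant is wrong, and a variance term is missing unless $mb^2\to0$ or the gradient of the posterior mean vanishes.

This paper gives a short, self-contained proof of the corrected theorem, with no restriction on $mb^2$. We assume $\rho$-mixing across observations and along each chain of draws, bounded pair densities, local smoothness and moment conditions, a negligible contribution from distant observations, $nb^r\to\infty$ and $mnb^{r+4}=O(1)$. Examples show that neither mixing along the chain nor the condition on distant observations can be omitted. Dependence is handled by two telescoping sums, without blocking, truncation of the draws or any cited limit theorem for dependent variables.

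*Key words*: Bayesian method; double asymptotics; kernel regression; maximal correlation; resampling.

*JEL Classification*: C11, C14, C22.

## 1 Introduction

A posterior mean rarely has a closed form, but it is a regression function and can be estimated by smoothing simulated draws. Gao and Hong (2014), henceforth GH, develop this idea for several sampling schemes. Their headline claim is that $m$ resamples per observation improve the rate of convergence by a factor of $\sqrt m$. Its basic form is their Theorem 3.1, which we take as their main theorem. Their proof delegates the work to a moment inequality of Peligrad (1987) and to Theorem 2.22 of Fan and Yao (2003).

The literature offers three main routes to such limit theorems. The first cuts the sample into large and small blocks, truncates the responses, and tunes the block lengths to the bandwidth. It is followed by Masry and Fan (1997) and Fan and Yao (2003), and remains in use (Schafgans and Zinde-Walsh 2026). The second approximates the sum by a martingale, as in Longla, Peligrad and Sang (2015). The third replaces the summands one at a time by Gaussian variables; see Rio (1995), Coulon-Prieur and Doukhan (2000), and Bardet *et al* (2008). The last of these papers contains the simplest earlier argument known to us. It treats density estimation with a Lipschitz kernel, under a different notion of weak dependence.

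This paper compares the characteristic function of the kernel sum directly with the product of the characteristic functions of its terms. The difference is an exact sum over pairs of observations. Under $\rho$-mixing, the pairs at lag $k$ contribute $O(\rho(k))$ uniformly in the bandwidth, and their contribution vanishes for each fixed $k$. Dominated convergence then disposes of the dependence across observations. The resulting proof has the following features:

a) it needs no blocks, martingales, Gaussian replacement or truncation of the draws;

b) it needs no cut-off between short and long lags, and no condition linking the bandwidth to the mixing rate;

c) it computes the variance of a single summand only, never the limiting variance of the dependent sum; and

d) it replaces both results cited by GH with lemmas proved in a few lines each.

The tools have clear precedents. Lemma 6.1 is an analogue of the inequality of Newman (1980) for associated variables. Its first telescoping step produces the covariances in Lemma 3 of Bardet *et al* (2008), which is the closest earlier work, and its second is the device of Rio (1995). Bounding each covariance in two ways is also standard. Lemma 6.2 is a known type of bound, and our proof follows the telescoping approach to moment inequalities in Rio (2000). Our contribution is the short combination of these ideas, together with the correction of the theorem.

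Section 2 gives the model and the statement of GH. Section 3 states the corrected theorem and accounts for each change in the assumptions. Section 4 gives counterexamples to the printed statement, and Section 5 concludes. The proofs are in Section 6.

## 2 Model and Estimation Method

### 2.1 Estimation based on resampling

Let $\{X_i\}$ be a stationary series in $R^r$ with marginal density $p$, and let $g(y)=E[\theta|X=y]$ be the posterior mean of a scalar parameter. At each $X_i$ a chain of draws is generated:
$$\theta_{ij}=g(X_i)+e_{ij},\qquad E[e_{ij}|X_i]=0,\qquad j=1,\dots,m.$$
Let $\bar\theta_i$ and $\bar e_i$ be the averages over $j$. Fix a point $x$, a kernel $L$ and a bandwidth $b$. The estimator is
$$g_{mn}(x)=\frac{\sum_{i=1}^nL(v_i)\bar\theta_i}{\sum_{i=1}^nL(v_i)},\qquad v_i=\frac{X_i-x}{b},\tag{2.1}$$
with $0/0=0$. Write $\gamma_j(y)=E[e_{11}e_{1,1+j}|X_1=y]$ and
$$\lambda(x)=\gamma_0(x)+2\sum_{j\ge1}\gamma_j(x),\qquad \Sigma(x)=\lambda(x)\int L^2(v)dv.$$

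### 2.2 The statement of Gao and Hong

Theorem 3.1 of GH asserts that, as $(m,n)\to(\infty,\infty)$,
$$\sqrt{m\sum_{i=1}^nL(v_i)}\,\Big(g_{mn}(x)-g(x)-b^2\sum_{j=1}^rB_j(x)\Big)\to_DN(0,\Sigma(x)),\tag{2.2}$$
where $B_j=\frac12\int\|v\|^2L(v)dv\,\big(2p^{(j)}g^{(j)}+pg^{(jj)}\big)$. Example 4.1 shows that (2.2) fails in their own Gaussian example, so it cannot be proved verbatim.

**Remark 2.1**: GH use the words "main theorem" once, within their section on hyperparameters, for their Theorem 5.1. That result holds vacuously. Its Assumption 5.1(ii) requires $1+p_2\le Cp$ on all of $R^r$, where $p$ is a probability density and $p_2$ is a second derivative of $p$. Integrate against $\psi(y/R)$, where $\psi\ge0$ is a smooth bump function. Integration by parts gives $R^r\int\psi=O(1)$ as $R\to\infty$, which is impossible. If $p_2$ is read as a norm, it can be dropped, with the same contradiction.

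## 3 Asymptotic Theory

A sequence $\{\xi_i\}$ is $\rho$-mixing with coefficients at most $\rho(k)$ if
$$|\mathrm{Cov}(U,V)|\le\rho(k)\|U\|_2\|V\|_2\tag{3.1}$$
for all $j,k\ge1$ and all square-integrable $U=U(\xi_1,\dots,\xi_j)$ and $V=V(\xi_{j+k},\xi_{j+k+1},\dots)$. Equivalently, $\|E[V|\xi_1,\dots,\xi_j]-EV\|_2\le\rho(k)\|V\|_2$. Applying this form to real and imaginary parts shows that (3.1) also holds for complex variables, with $\mathrm{Cov}(U,V)=E[UV]-EU\,EV$.

We fix a sequence $\rho(k)$ with $\rho(0)=1$ and $\sum_k\sqrt{\rho(k)}<\infty$.

**Assumption 3.1**: (i) For every $m$, the vectors $(X_i,e_{i1},\dots,e_{im})$, $i\ge1$, are strictly stationary and $\rho$-mixing with coefficients at most $\rho(k)$. For each $k>1$, the pair $(X_1,X_k)$ has a bounded density.

(ii) Given $X_1=y$, the chain $\{e_{1j}\}_{j\ge1}$ is covariance stationary with mean zero. For $y$ near $x$, it is conditionally $\rho$-mixing with coefficients at most $\rho(k)$, and its conditional fourth moments are bounded by a constant. Each $\gamma_j$ is continuous at $x$, and $\lambda(x)>0$.

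**Assumption 3.2**: At $x$, the density $p$ is positive and differentiable, and $g$ is twice differentiable.

**Assumption 3.3**: (i) $L$ is a bounded probability density with $\int vL(v)dv=0$ and $\int\|v\|^2L(v)dv<\infty$.

(ii) $b\to0$, $nb^r\to\infty$ and $mnb^{r+4}=O(1)$.

(iii) With $w=1+|g|+\sqrt{\gamma_0}$, for every $\delta>0$,
$$E\big[L(v_1)w(X_1)1(\|X_1-x\|>\delta)\big]=o(b^{r+2}).$$

The kernel class is that of GH. Our mixing rate is weaker than their $\sum_kk^u\sqrt{\rho(k)}<\infty$ with $u>\frac12$, and our pair-density condition follows from their conditional one. Assumption 3.2 states directly the smoothness that their conditions on the likelihood are meant to supply. We make four additions to their printed assumptions.

- **Mixing along the chain.** GH use this when they apply Peligrad's inequality in their (10.16), and Example 4.2 shows that it cannot be omitted. We impose it conditionally on $X_1$, which is the weaker reading for a conditionally stationary chain. Indeed, unconditional mixing would make the law of the chain ergodic, hence not a proper mixture of stationary laws, and the chain would then be independent of $X_1$.
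- **Regularity near $x$.** Conditional moments are determined only almost everywhere, so conditions at the single point $x$ have no force. We require local boundedness of the fourth moments and continuity of each $\gamma_j$. GH state continuity only for $\gamma_0$.
- **A non-empty window.** The condition $p(x)>0$ is implicit in GH. Their condition $nb^{r(1+2/(2u+1))}=O(n^c)$ implies $nb^r\to\infty$ when read as an exact order, and is empty otherwise.
- **Distant observations.** Example 4.3 shows that Assumption 3.3(iii) cannot be omitted. It holds if $L$ has compact support, and it holds for every admissible kernel if $wp$ is bounded. It also holds if $Ew(X_1)<\infty$ and $\|v\|^{r+2}L(v)\to0$ as $\|v\|\to\infty$, as for the Gaussian kernel.

Let $g'$, $p'$ and $g''$ be the gradients and the Hessian at $x$, and define
$$B(x)=\int\Big(\frac{v^\tau g''v}{2}+\frac{(v^\tau g')(v^\tau p')}{p(x)}\Big)L(v)dv,\qquad \Omega(x)=\int(v^\tau g')^2L^2(v)dv.$$
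The following theorem is proved in Section 6.2.

**Theorem 3.1**: *Let Assumptions 3.1–3.3 hold, and put $s^2=\Sigma(x)/m+b^2\Omega(x)$. Then, as $(m,n)\to(\infty,\infty)$,*
$$\frac1s\sqrt{\sum_{i=1}^nL(v_i)}\,\big(g_{mn}(x)-g(x)-B(x)b^2\big)\to_DN(0,1).\tag{3.2}$$
*In particular, if $mb^2\Omega(x)\to\kappa\in[0,\infty)$, then*
$$\sqrt{m\sum_{i=1}^nL(v_i)}\,\big(g_{mn}(x)-g(x)-B(x)b^2\big)\to_DN(0,\Sigma(x)+\kappa).\tag{3.3}$$

The case $\kappa=0$ is (2.2) with the correct bias. The term $b^2\Omega(x)$ comes from the random positions of the $X_i$ within the window, which resampling cannot average out. Thus the gain of $\sqrt m$ holds while $mb^2\Omega(x)$ stays bounded, and it saturates beyond that.

## 4 Counterexamples

In each example $r=1$, the $X_i$ are i.i.d., and the chains of errors are i.i.d. and independent of the $X_i$. Each example satisfies the printed Assumptions 3.1–3.3 of GH with $u=1$.

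**Example 4.1** (variance and bias): Take Example 6.1 of GH, in which $X_i\sim N(0,2)$ and $g(y)=y/2$. Use i.i.d. errors $e_{ij}\sim N(0,\frac12)$ and the standard normal kernel. Theorem 3.1 applies, with
$$\Sigma=\frac1{4\sqrt\pi},\qquad\Omega=\frac\Sigma4,\qquad B(x)=-\frac x4,\qquad B_1(x)=p(x)B(x).$$

At $x=0$ both bias constants vanish. For $b=n^{-1/3}$ and $m=\lceil n^{2/3}\rceil$, the left side of (2.2) converges to $N(0,\frac54\Sigma)$. For $b=n^{-1/2}$ and $m=\lceil n^{3/2}\rceil$, it is not even tight.

At $x=1$, take $b=n^{-1/4}$ and $m=\lceil n^{1/4}\rceil$. The limit now has variance $\Sigma$, but its mean is $-\frac14\sqrt{p(1)}\,(1-p(1))\ne0$.

**Example 4.2** (no mixing along the chain): Let $X_i\sim N(0,1)$, let $g\equiv0$, and use the standard normal kernel. Put $e_{ij}=\sqrt2\cos(\Phi_i+jU_i)$, with $\Phi_i$ and $U_i$ independent and uniform on $[0,2\pi]$. The chain is bounded, stationary and uncorrelated, so $\lambda=1$.

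Since $|\sum_{j\le m}e_{ij}|\le\sqrt2\min\{m,1/\sin(U_i/2)\}$, we have $E|\bar e_i|=O(m^{-1}\log m)$. For $b=n^{-1/2}$ and $m=n$, the left side of (2.2) is therefore $O_P(n^{-1/4}\log n)$, and its limit is zero.

**Example 4.3** (distant observations): Let $X_i$ and $e_{ij}$ be independent standard normal variables, and let $x=0$. For $k\ge2$, take $b_k=e^{-2k^2}$, $n_k=\lceil b_k^{-9/2}\rceil$ and $m_k=k$. Let $L$ be the uniform density on
$$\{|v|\le1\}\cup\bigcup_{k\ge2}\{k/b_k\le|v|\le k/b_k+b_k^3\}.$$
It has a finite second moment. Let $g\ge0$ be smooth, zero on $[-1,1]$, and at least $n_k$ on $J_k=[k,k+b_k^4]$.

Since $n_kP(X_1\in J_k)\to\infty$, some observation lies in $J_k$ with probability tending to one. Its weight in (2.1) is at least $1/n_k$. Hence $g_{mn}(0)\ge1-o_P(1)$, although $g(0)=0$.

## 5 Conclusions and Discussions

Under Assumptions 3.1–3.3, the resampling estimator is asymptotically normal once its bias and variance are corrected. The proof uses $m\to\infty$ only to replace the variance of $\sqrt m\,\bar e_1$ by its limit. It therefore also covers $m=1$, the direct-sampling estimator, with $\gamma_0(x)$ in place of $\lambda(x)$.

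We do not claim that the local regularity conditions are minimal. The results of GH on two-stage estimation, nonstationary data and summary statistics are not treated here.

## 6 Appendix

### 6.1 Lemmas

**Lemma 6.1**: *Let $Z_1,\dots,Z_n$ be real, square integrable, strictly stationary and $\rho$-mixing with coefficients at most $\rho(k)$. Put $a=Ee^{\mathrm iZ_1}$. Then*
$$\big|Ee^{\mathrm i(Z_1+\dots+Z_n)}-a^n\big|\le n\sum_{k=1}^{n-1}\min\big\{\rho(k)EZ_1^2,\ E|Z_1Z_{1+k}|+(E|Z_1|)^2\big\}.$$

*Proof*: Let $P_j=e^{\mathrm i(Z_1+\dots+Z_j)}$ and $P_0=1$. Telescoping twice,
$$EP_n-a^n=\sum_{k=1}^na^{n-k}\,\mathrm{Cov}(P_{k-1},e^{\mathrm iZ_k})=\sum_{1\le j<k\le n}a^{n-k}\,\mathrm{Cov}(P_j-P_{j-1},\,e^{\mathrm iZ_k}-1).$$
Here $|a|\le1$, $|P_j-P_{j-1}|\le|Z_j|$ and $|e^{\mathrm iZ_k}-1|\le|Z_k|$. Each covariance is therefore at most $\rho(k-j)EZ_1^2$ in modulus by (3.1), and at most $E|Z_jZ_k|+(E|Z_1|)^2$ by its definition. Each lag occurs at most $n$ times. ∎

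**Lemma 6.2**: *Let $\xi_1,\dots,\xi_m$ be real, centred and $\rho$-mixing with coefficients at most $\rho(k)$, and suppose that $\|\xi_j\|_4\le1$ for all $j$. Then*
$$\|\xi_1+\dots+\xi_m\|_4^2\le12\,m\sum_{k\ge0}\sqrt{2\rho(k)}.$$

*Proof*: For $j<k$, put $\eta_{jk}=E[\xi_k|\xi_1,\dots,\xi_j]$, $\rho=\rho(k-j)$ and $c=\|\eta_{jk}\|_4^2$. We have $\|\eta_{jk}\|_2\le\rho$, so Jensen's inequality and (3.1) give
$$c^2\le E[\eta_{jk}^2\xi_k^2]=E\eta_{jk}^2\,E\xi_k^2+\mathrm{Cov}(\eta_{jk}^2,\xi_k^2)\le\rho^2+\rho c.$$
Hence $c\le2\rho$, that is, $\|\eta_{jk}\|_4\le\sqrt{2\rho(k-j)}$. This bound also holds for $\eta_{kk}=\xi_k$.

Let $S_l=\xi_1+\dots+\xi_l$, $S_0=0$ and $M=\max_{l\le m}\|S_l\|_4$. By convexity, $S_k^4-S_{k-1}^4\le4S_k^3\xi_k$. Summing over $k\le l$ and telescoping $S_k^3$,
$$ES_l^4\le4\sum_{j\le k\le l}E\big[(S_j^3-S_{j-1}^3)\eta_{jk}\big]\le12M^2m\sum_{k\ge0}\sqrt{2\rho(k)}.$$
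The last step is Hölder's inequality, using $S_j^3-S_{j-1}^3=\xi_j(S_j^2+S_jS_{j-1}+S_{j-1}^2)$. Maximise over $l$ and divide by $M^2$. ∎

### 6.2 Proof of Theorem 3.1

Write $N=nb^r$, and let $C$ denote constants not depending on $(m,n)$. Since $s^2\ge\Sigma(x)/m$, Assumption 3.3(ii) gives
$$\sqrt N\,b^2/s=O(1).\tag{6.1}$$

Choose $\delta>0$ so that, on the ball $\|y-x\|\le\delta$, the local conditions of Assumption 3.1(ii) hold, $|p(y)-p(x)|\le C\|y-x\|$, and the second-order Taylor remainder of $g$ is at most $C\|y-x\|^2$. Put
$$I_i=1(\|X_i-x\|\le\delta),\qquad p_b(v)=p(x+bv)1(\|bv\|\le\delta).$$
Then $E[h(v_1)I_1]=b^r\int hp_b$. For every $v$,
$$p_b(v)\le C,\qquad|p_b(v)-p(x)|\le Cb\|v\|,\qquad\frac{p_b(v)-p(x)}b\to v^\tau p'.\tag{6.2}$$

**Step 1: Linearisation.** For every integrable $h$,
$$\frac1N\sum_ih(v_i)I_i\to_Pp(x)\int h.\tag{6.3}$$
If $h$ is bounded, the mean converges by (6.2) and the variance is $O(1/N)$ by (3.1). The general case follows by approximation in $L^1$, because the left side has mean absolute value at most $C\int|h|$. With Assumption 3.3(iii), this gives $\sum_iL(v_i)=N(p(x)+o_P(1))$.

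Define $V_i=L(v_i)I_i(\bar e_i+b\,v_i^\tau g')/s$. Taylor's formula gives
$$\sum_iL(v_i)(\bar\theta_i-g(x))=s\sum_iV_i+\frac{b^2}2\sum_iL(v_i)I_i\,v_i^\tau g''v_i+o_P(Nb^2).$$
The error consists of the terms with $I_i=0$ and the Taylor remainders. Both have mean absolute value $o(Nb^2)$, the former by Assumption 3.3(iii) and the latter by dominated convergence. Next, $\int vL=0$ and (6.2) give
$$s\,EV_1=b^{r+1}\int(v^\tau g')L(v)\big(p_b(v)-p(x)\big)dv=b^{r+2}\Big(\int(v^\tau g')(v^\tau p')L(v)dv+o(1)\Big).\tag{6.4}$$
Applying (6.3) to the quadratic term, we obtain
$$\sum_iL(v_i)\big(\bar\theta_i-g(x)-B(x)b^2\big)=s\sum_i(V_i-EV_i)+o_P(Nb^2).$$
The left side of (3.2) is this expression divided by $s\sqrt{\sum_iL(v_i)}$. By (6.1) and Slutsky's theorem, it remains to prove
$$N^{-1/2}\sum_i(V_i-EV_i)\to_DN(0,p(x)).\tag{6.5}$$
Fix $t\in R$, and put $Z_i=tV_i/\sqrt N$ and $a=Ee^{\mathrm iZ_1}$.

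**Step 2: One summand.** Let $\ell(v)=(1+\|v\|)L(v)$, which is integrable and square integrable, and let $Y_i=1+|\bar e_i|/s$. Either $g'=0$, or $\Omega(x)>0$ and $b/s\le C$. In both cases
$$|V_i|\le C\ell(v_i)Y_iI_i.$$
Lemma 6.2, applied given $X_1=y$, shows that $E[\bar e_1^4|X_1=y]\le C/m^2\le Cs^4$ on the ball. Hence
$$E[h(v_1)Y_1^4I_1]\le Cb^r\int h\qquad\text{for every }h\ge0.\tag{6.6}$$

On the ball, $|\gamma_j(y)|\le C\rho(j)$. By dominated convergence,
$$\lambda_m(y):=mE[\bar e_1^2|X_1=y]=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\gamma_{|j|}(y)$$
is bounded there and tends to $\lambda(x)$ as $m\to\infty$ and $y\to x$. Therefore
$$nEZ_1^2=\frac{t^2}{s^2}\int L^2(v)\Big(\frac{\lambda_m(x+bv)}m+b^2(v^\tau g')^2\Big)p_b(v)dv\to t^2p(x).$$

Now use $|e^{\mathrm iz}-1-\mathrm iz+z^2/2|\le z^2\min(1,|z|)$. Since $Y_1\ge1$, (6.6) and dominated convergence give
$$nE\big[Z_1^2\min(1,|Z_1|)\big]\le C\int\ell^2(v)\min\big(1,\ell(v)/\sqrt N\big)dv\to0.$$
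Thus $n(a-1)=\mathrm i\,nEZ_1-t^2p(x)/2+o(1)$, where $nEZ_1=O(1)$ by (6.1) and (6.4). It follows that
$$e^{-\mathrm i\,nEZ_1}a^n\to e^{-t^2p(x)/2}.\tag{6.7}$$

**Step 3: Pairs of summands.** Fix $k>1$. The bounded density of $(X_1,X_k)$ gives $E[\ell(v_1)\ell(v_k)]=O(b^{2r})$. Two applications of the Cauchy–Schwarz inequality, with stationarity and (6.6), yield
$$E|V_1V_k|\le C\big(E[\ell(v_1)\ell(v_k)]\big)^{1/2}\big(E[\ell^2(v_1)Y_1^4I_1]\big)^{1/2}=O(b^{3r/2}).$$
Also $E|V_1|=O(b^r)$ by (6.6). Hence
$$nE|Z_1Z_k|+n(E|Z_1|)^2=O(b^{r/2})\to0.$$

So, with the factor $n$ included, the term at each fixed lag in Lemma 6.1 tends to zero. The term at lag $k$ is also at most $\rho(k)\,nEZ_1^2\le C\rho(k)$, which is summable. By dominated convergence,
$$Ee^{\mathrm i(Z_1+\dots+Z_n)}-a^n\to0.$$
Together with (6.7) and Lévy's continuity theorem, this proves (6.5), and hence (3.2). Finally, (3.3) follows because $ms^2\to\Sigma(x)+\kappa$. ∎
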